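# Separating Causes from Consequences: Causal Path Analysis When the Phenotype Feeds Back on Gene Expression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gene whose expression tracks a disease may be its cause, its consequence, or both. Path analyses that combine perturbation screens with population-scale single-cell data assume that the phenotype does not affect expression. We show that the ancestral order learned from the screen can replace this assumption. The phenotype may feed back on every gene with arbitrary strength, latent confounders may be present, and no instrument is used. We give a graphical condition under which the gene network is identified and all total and path-specific effects are identified up to one common factor. In linear Gaussian models the condition is also necessary, and under confounding the factor cannot be recovered. Under a quantitative form of the condition, a convex maximum-volume program recovers the network exactly. It leads to a polynomial-time estimator for sparse, high-dimensional, noisy data that attains the minimax rate for the gene–phenotype effects.

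*Keywords: Collider, Identifiability, Minimax rate, Reverse causation, Single-cell genomics, Unmeasured confounding.*

## 1 Introduction

Perturbation screens reveal which genes lie upstream of which others. Cohort studies with single-cell sequencing relate expression to clinical phenotypes. Park and Li (2026) combined the two, importing an ancestral scaffold from a screen and estimating the pathways from genes to a phenotype in a cohort. Their method corrects for latent confounding and measurement error.

It also requires that the phenotype has no effect on expression, which Park and Li note may matter especially for cross-sectional disease phenotypes. A screen cannot locate the phenotype in the causal order, because the phenotype is not measured there. The concern is a practical one. Porcu et al. (2021) found that differential expression mainly reflects changes induced by disease, rather than changes that cause it.

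We show that the scaffold nevertheless contains the missing information. Feedback contaminates every gene–phenotype association, so we discard these associations and study the covariance among genes *after adjusting for the phenotype*. Adjustment removes the feedback. It also makes the causes of the phenotype dependent, because the phenotype is their common effect. The scaffold separates this dependence from gene regulation.

Earlier treatments of feedback draw on genetic instruments (Porcu et al., 2021; Mo and Zhao, 2026), multiple environments (Rothenhäusler et al., 2015), or non-Gaussian errors (Lacerda et al., 2008; Oh et al., 2026; Boushehrian et al., 2026). Without these, conditional independence gives partial ancestral information in unconfounded systems (Richardson, 1996), and half-trek criteria give generic sufficient conditions for a known graph (Foygel et al., 2012; Barber et al., 2022). Boushehrian et al. (2026) show that even a single Gaussian cycle is generically unidentified.

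Our argument builds on several older ideas. Dependence among the causes of a selected trait was described by Berkson (1946) and Bulmer (1971), and our handling of an unknown link follows sliced inverse regression (Li, 1991). The closest mathematical precedents are the odd-cycle conditions of Stanghellini and Wermuth (2005) and Leung et al. (2016), which suffice for generic identification, up to finitely many values, of an acyclic model with one hidden variable. Our convex program is related to minimum trace factor analysis (Saunderson et al., 2012).

We obtain three results. The first is a necessary and sufficient condition for identifying relative causal effects under unrestricted feedback and latent confounding. It applies at every parameter value with well-spread confounder loadings, and the causal genes need not be known. The second is a convex program that separates the network from the dependence induced by the phenotype. The third is the minimax rate of estimation. If gene-specific variation explains a fraction $R^2$ of the phenotype's unconfounded variation, allowing reverse causation multiplies the required number of subjects by order $R^{-2}$.

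Section 2 sets up the model and Section 3 isolates the signal that survives feedback. Sections 4 and 5 treat identification and estimation, and Section 6 discusses limitations. All proofs are in the Supplementary Materials.

### 1.1 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm. For a matrix $A$, the norms $\|A\|_F$, $\|A\|_{\max}$, $\|A\|_1$ and $\|A\|_\infty$ are the Frobenius, entrywise maximum, maximum column-sum and maximum row-sum norms. Its $j$th column is $A_j$, and $e_j$ is the $j$th coordinate vector. Inequalities between symmetric matrices refer to the semidefinite order. The partial covariance of $i$ and $j$ given a set $I$ is $\Sigma_{ij|I}$.

## 2 Problem formulation

### 2.1 Causal model and causal estimands

A subject has latent expression $m\in\mathbb R^p$, phenotype $y$, measured covariates $z$ and unmeasured confounders $u\in\mathbb R^r$. They satisfy

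$$m=B^\top m+h(y,z)+\Lambda^\top u+\varepsilon,\qquad y=f(\beta^\top m,z,u,\varepsilon_y).\tag{1}$$

The gene network $B$ is acyclic, and the functions $f$ and $h$ are unknown. The coordinates of the feedback $h$ belong to a known closed linear space $\mathcal F$ of square-integrable functions of $(y,z)$ that contains $1$, $z$ and $y$. This may be the space of all such functions. Park and Li (2026) consider the linear case in which $h$ does not depend on $y$.

As in their paper, the path-specific effect along $j_1\to\dots\to j_l\to y$ is $B_{j_1j_2}\cdots B_{j_{l-1}j_l}\beta_{j_l}$. Summing over paths gives the vector of total effects

$$\tau=(I-B)^{-1}\beta .$$

Eliminating $m$ from (1) yields

$$y=f\big(\tau^\top\{h(y,z)+\Lambda^\top u+\varepsilon\},z,u,\varepsilon_y\big).\tag{2}$$

An intervention that shifts the gene equations by a vector $a$ therefore acts on $y$ only through $\tau^\top a$, even with feedback. We call $\mathcal C=\{j:\tau_j\ne0\}$ the set of *causal genes*.

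Let $R^2$ be the fraction of the variance of $\tau^\top\varepsilon$ explained by its projection on $\mathcal F+\operatorname{span}(u)$, with $R=0$ if $\beta=0$.

**Assumption 1 (Errors and equilibrium).** All variables have finite variance. The coordinates of $\varepsilon$ are centered and independent, with variances $D=\operatorname{diag}(d_j)>0$, and $\varepsilon$ is independent of $(z,u,\varepsilon_y)$. The residual of $(m,u)$ from $\mathcal F$ has nonsingular covariance, and $R>0$ whenever $\beta\ne0$. One of the following holds.

- **(L)** $\mathcal F=\operatorname{span}(1,z,y)$ and $y=\beta^\top m+\beta_z^\top z+\beta_u^\top u+\varepsilon_y$. The error $\varepsilon_y$ is independent of $(z,u)$ and has variance $\sigma_y^2>0$. The coefficient $\theta$ of $y$ in $h$ satisfies $\tau^\top\theta\ne1$.
- **(G)** $\varepsilon$ is Gaussian, and $y$ is a solution of (2) that is a measurable function of $(\tau^\top\varepsilon,z,u,\varepsilon_y)$.

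Case (G) includes binary phenotypes, nonlinear feedback and multiple equilibria. In case (L), $R^2=\tau^\top D\tau/(\tau^\top D\tau+\sigma_y^2)$. A *linear Gaussian model* is a centered Gaussian model of type (L) without $z$.

### 2.2 Data structure and measurement model

Divide a subject's cells into two nonempty groups and average within each group. The averages are modeled as

$$x^{(a)}=m+L_0\omega^{(a)}+\delta^{(a)},\qquad L_0=(I-B)^{-\top}\Lambda^\top,\qquad a=1,2.$$

Subject means of latent cell-level factors are included in $u$, and their contribution is included in $m$. The vector $\omega^{(a)}$ is the sampling fluctuation of these factors, and $\delta^{(a)}$ is technical error. Given the subject-level variables, the two pairs $(\omega^{(a)},\delta^{(a)})$ are centered and independent. Cross-moments of $x^{(1)}$ and $x^{(2)}$ therefore determine

$$\Omega=\text{the covariance of the residual of }m\text{ from }\mathcal F .$$

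### 2.3 External perturbational information

The screen supplies a partial order $\preceq$ on the genes, the *scaffold*, such that $B_{ij}\neq0$ only if $i\prec j$. Write $an(j)=\{i:i\prec j\}$. A gene is *terminal* if it precedes no other gene.

Two genes are *incomparable*, written $i\parallel j$, if neither $i\preceq j$ nor $j\preceq i$. Let $\mathcal H$ be the graph that joins incomparable genes, and let $\mathcal H[W]$ be its subgraph induced on $W$. The matrix $[A]_\parallel$ keeps the entries of $A$ at incomparable pairs and is zero elsewhere.

Let $\mathbb T$ be the set of matrices with positive diagonal whose $(i,j)$ entry vanishes unless $i\preceq j$. By transitivity, $\mathbb T$ is a group, a fact central to the lattice models of Andersson and Perlman (1993). The pair $(B,D)$ corresponds bijectively to

$$T=(I-B)D^{-1/2}\in\mathbb T .$$

## 3 Reverse-causation bias and the collider signal

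In case (L), the regression of $y$ on $(m,z,u)$ gives $m$ the coefficient

$$\frac{\beta/\sigma_y^2+(I-B)D^{-1}\theta}{1/\sigma_y^2+\theta^\top D^{-1}\theta}.$$

As $\theta$ varies, this vector can point in any direction. Outcome regression thus fails even when confounders are observed and expression is measured exactly.

The residual covariance behaves differently. Let $\Sigma$ be the covariance of the residual $\tilde m$ of $m$ from $\mathcal F+\operatorname{span}(u)$. Define

$$\bar\nu=\frac{D^{1/2}\tau}{\|D^{1/2}\tau\|},\qquad \nu=R\bar\nu,\qquad v=\frac{\nu}{\sqrt{1-R^2}},\qquad w=Tv,$$

all taken to be zero if $\beta=0$.

**Proposition 1 (Adjustment removes feedback).** *Under Assumption 1, $R<1$ and*

$$T^\top\Sigma T=I-\nu\nu^\top,\qquad \Sigma^{-1}=T(I+vv^\top)T^\top=TT^\top+ww^\top.\tag{3}$$

*The vector $w$ is a positive multiple of $\beta$, and equals $\beta/\sigma_y$ in case (L). Moreover,*

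$$\Omega=\Sigma+L\Phi L^\top,\qquad L=L_0+T^{-\top}\bar\nu c^\top,\tag{4}$$

*for some $c\in\mathbb R^r$, where $\Phi$ is the residual covariance of $u$ from $\mathcal F$.*

Confounding adds a positive semidefinite term to the covariance. Causation subtracts a rank-one term whose direction does not depend on the feedback.

**Example 1 (Homeostasis).** Take $r=0$, $B=0$, $D=I$ and any $\nu$ with $\|\nu\|=R\in(0,1)$. Consider the linear Gaussian model with

$$\theta=-\nu,\qquad \beta=\nu/(1-R^2),\qquad \sigma_y^2=1/(1-R^2).$$

Then $y=\nu^\top\varepsilon+(1-R^2)\varepsilon_y\sim N(0,1)$, and $m=\varepsilon-\nu y\sim N(0,I-\nu\nu^\top)$ is independent of $y$. No gene is differentially expressed, but the causal genes are visible in the covariance.

## 4 Identification under feedback

### 4.1 Assumptions for separating confounders

Let $\mathcal M$ consist of all models that respect the scaffold, satisfy Assumption 1 with the given $\mathcal F$, have at most $r$ confounders, and have at most $s_0$ terminal genes with $\beta_k\ne0$. A model in $\mathcal M$ is *equivalent* to the true model if it gives the same law of $(m,y,z)$.

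**Assumption 2 (Spread of confounding).** The true model has $r$ confounders and fewer than $s_0$ terminal genes with $\beta_k\ne0$. For every gene $j$, the loadings $\{\Lambda_k:k\text{ terminal},\ j\not\preceq k\}$ span $\mathbb R^r$ after deletion of any $2s_0+r$ or fewer of them.

For loadings in general position, the spanning requirement says that each gene $j$ has at least $2s_0+2r$ terminal genes $k$ with $j\not\preceq k$. Confounders may be arbitrarily weak or strong, and $B$ may be dense and contain hubs. When $r=0$, the assumption is void on taking $s_0=p+1$.

### 4.2 A necessary and sufficient condition

**Definition 1 (Triangle condition).** The triangle condition holds if $\mathcal H[\mathcal C]$ is connected and contains a triangle, and every gene outside $\mathcal C$ is incomparable with some gene in $\mathcal C$.

For example, it holds if there are three mutually incomparable causal genes and every other gene is incomparable with at least one of them.

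**Theorem 1 (Identification under reverse causation).** *Let Assumptions 1 and 2 hold.*

1. *If the triangle condition holds, every equivalent model has the same $B$, $D$ and $R$, and the same $\beta$ up to a nonzero factor. All total and path-specific effects are thus identified up to one common factor.*
2. *If the triangle condition fails and the true model is linear Gaussian, some equivalent linear Gaussian model has $\operatorname{span}(\tau')\ne\operatorname{span}(\tau)$.*
3. *Let $\mathcal C^\circ$ be the set of causal genes that are incomparable with another causal gene. Whether gene $j$ is causal is identified if $j$ is incomparable with a gene in $\mathcal C^\circ$. For a linear Gaussian true model, this is also necessary.*

The positive statements use only $\Omega$, so they hold for the noisy data of Section 2.2. Under part 1, the causal genes, their ranking by effect size, and the signed share of each path in a nonzero total effect are all point identified.

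When $f$ is unrestricted, the common factor can be absorbed into $f$, so nothing is lost. In linear models the factor is meaningful, and the next theorem describes what can be learned about it.

**Theorem 2 (The remaining factor).** *Let the true model be linear Gaussian and satisfy the hypotheses of Theorem 1(1). Put*

$$\psi(t)=\operatorname{Var}(y-t\,w^\top m)-t^2 .$$

*Every equivalent linear Gaussian model has $\beta'=tw$ with $t\ne0$ and $\psi(t)\ge0$. If $r=0$, the attainable values of $t$ are exactly the one or two roots of $\psi$. If $r\ge1$, every $t\neq0$ with $\psi(t)>0$ is attainable.*

Since $\psi(0)>0$, confounding leaves even the common sign unidentified. In case (L), however, the response of $y$ to a unit shift of gene $j$ is $\tau_j/(1-\tau^\top\theta)$. Measuring it experimentally for one causal gene determines it for all genes.

## 5 Causal effect estimation

### 5.1 A maximum-volume formulation

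Let $\pi_j=\bar\nu_j^2$ be the share of gene $j$ in the variance of $\tau^\top\varepsilon$.

**Assumption 3 (Balance).** $\beta\neq0$, and for some $\eta\in(0,1/2)$, every gene $j$ satisfies $\sum_{i\parallel j}\pi_i\ge 1/2+\eta$.

Any two genes then have a common causal neighbor in $\mathcal H$, so the triangle condition holds. The threshold $1/2$ cannot be lowered. Taking $\eta=0$ would admit a system of two incomparable genes with equal shares, which is unidentified by Theorem 1.

For a positive definite matrix $\Psi$, consider the convex program

$$\operatorname{MV}(\Psi):\qquad\max_{H\in\mathbb T}\ \sum_j\log H_{jj}\quad\text{subject to}\quad\|\Psi^{1/2}H\|\le1 .$$

It finds the ellipsoid of largest volume that conforms to the scaffold and lies inside $\{x:x^\top\Psi x\le1\}$.

**Theorem 3 (Exact and stable recovery).** *Under Assumptions 1 and 3, $T$ is the unique solution of $\operatorname{MV}(\Sigma)$. More generally, let $T_0\in\mathbb T$ and $\Psi^{-1}=T_0(I+vv^\top+F)T_0^\top$, where $F$ is symmetric, is supported on $S\times S$, and has $\|F\|\le1/2$. Every solution $\hat H$ of $\operatorname{MV}(\Psi)$ satisfies*

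$$\|T_0^{-1}\hat H-I\|_F\le3\eta^{-5/2}\,|S|\,\|F\| .$$

Once $T$ is known, (3) gives $\pm\nu$. When no two genes are comparable, Assumption 3 reduces to the coherence condition of Saunderson et al. (2012).

### 5.2 Sparse network and outcome regression

Suppose that $\mathcal F$ is spanned by the coordinates of a known vector $\phi(y,z)$. We observe $2N$ independent and identically distributed subjects, divided into two folds of size $N$. For replicated variables $a$ and $b$ within a fold, put

$$S_{ab}=\frac1{2N}\sum_i\big(a_i^{(1)}b_i^{(2)\top}+a_i^{(2)}b_i^{(1)\top}\big),\qquad S_{aa\cdot b}=S_{aa}-S_{ab}S_{bb}^{-1}S_{ba}.$$

Both replicates of $\phi$ equal $\phi$. This is the usual replicate correction for measurement error (Fuller, 1987). We also use the Dantzig selector (Candès and Tao, 2007) and a matrix $J$:

$$\operatorname{DS}(\Psi,\gamma,\lambda)=\arg\min\{\|b\|_1:\|\gamma-\Psi b\|_\infty\le\lambda\},\qquad J(a)=\operatorname{diag}\Big(\sum_{j\parallel i}a_j^2\Big)_{i}+[aa^\top]_\parallel .$$

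Write $\operatorname{DS}_j(\Psi,\lambda)$ for $\operatorname{DS}(\Psi_{an(j),an(j)},\Psi_{an(j),j},\lambda)$, padded with zeros.

**Algorithm 1 (Path analysis under feedback).**

*Step 1 (Surrogate variables).* On the first fold, let $V$ contain the leading $r$ eigenvectors of $S_{xx\cdot\phi}$. On the second, set $g^{(a)}=(\phi,V^\top x^{(a)})$ and $\hat\Sigma=S_{xx\cdot g}$.

*Step 2 (Screening).* Let $\hat U$ have columns $e_j-\operatorname{DS}_j(\hat\Sigma,\lambda_1)$, rescaled so that $\hat U^\top\hat\Sigma\hat U$ has unit diagonal. Obtain $\hat\Gamma$ from $\hat U^\top\hat\Sigma\hat U$ by zeroing off-diagonal entries of magnitude at most $\lambda_2$. Let $\hat S$ index the rows that retain an off-diagonal entry.

*Step 3 (Maximum volume).* Solve $\operatorname{MV}(\hat\Gamma_{\hat S\hat S})$ for the order induced on $\hat S$, and extend the solution by the identity to get $\hat H$. Set $\tilde T=\hat U\hat H$. Let $\tilde\nu\tilde\nu^\top$ be the best rank-one approximation of $I-\hat H^\top\hat\Gamma\hat H$.

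*Step 4 (One-step correction).* Set

$$\hat\xi=\tilde T^{-\top}\Big\{\tilde\nu-J(\tilde\nu)^{-1}\big[\tilde T^\top\hat\Sigma\tilde T+\tilde\nu\tilde\nu^\top\big]_\parallel\tilde\nu\Big\}.$$

*Step 5 (Regressions).* Return $\hat B_j=\operatorname{DS}_j(\hat\Sigma+\hat\xi\hat\xi^\top,\lambda_3)$ for each $j$, and the unit vector $\hat\beta$ in the direction of $\operatorname{DS}(\hat\Sigma,\hat\xi,\lambda_3/\|\tilde\nu\|)$.

Every step is a convex program or a matrix computation.

### 5.3 Estimation error

**Assumption 4 (Design regularity).** For a constant $M$:

1. $\|T\|$, $\|T^{-1}\|$, $(1-R^2)^{-1}$, $r$ and $\dim\phi$ are at most $M$.
2. The vectors $(\phi,u)$ and $\varepsilon$ have sub-Gaussian norm at most $M$. So does $(\omega^{(a)},\delta^{(a)})$, conditionally on the subject-level variables. The second-moment matrix of $(\phi,u)$ is at least $I/M$.
3. If $r>0$, the rows of $L_0$ have norm at most $M$, and its smallest singular value is at least $\sqrt p/M$.
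4. Every gene, and $y$, has at most $s$ ancestors in the acyclic graph of $(B,\beta)$.

The feedback coefficients need not be sparse or small. Put $s_B=\max_j\|B_j\|_0$ and $s_m=\|\beta\|_0$. For the rest of this section, effects are reported on the scale $\|\beta\|=1$.

**Theorem 4 (Estimation error).** *There is an absolute integer $k$, and there are positive constants $c,C,C_1,C_2,C_3$ depending only on $(M,\eta)$, with the following property. Let Assumptions 1, 3 and 4 hold, put*

$$\Delta=\sqrt{\log p/N}+s^kp^{-1/2}\,\mathbf 1\{r>0\},$$

*and suppose that $s^k\Delta\le cR^2$. Take $(\lambda_1,\lambda_2,\lambda_3)=(C_1\Delta,\,C_2s\Delta,\,C_3\Delta)$. With probability at least $1-C/p$,*

$$\max_j\|\hat B_j-B_j\|\le C\sqrt{s_B}\,\Delta,\qquad\min_\pm\|\hat\beta\pm\beta\|\le\frac{C\sqrt{s_m}\,\Delta}{R^2}.$$

**Corollary 1 (Path-specific and total effects).** *On this event, and with the same choice of sign, $\hat\tau=(I-\hat B)^{-1}\hat\beta$ satisfies $\|\hat\tau-\tau\|_1\le Cs^2\Delta/R^2$. For every path with $l$ edges, the plug-in path-specific effect has error at most $lC^l\sqrt s\,\Delta/R^2$.*

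If $r=0$ or $p\ge s^{2k}N$, then $\Delta\asymp\sqrt{\log p/N}$. The network is then estimated at the usual sparse regression rate, and the bound for $\beta$ is optimal.

**Theorem 5 (Minimax lower bound).** *Let $0<R^2<1/2$ and $4\le s_m\le\sqrt p$, with $p$ sufficiently large. Consider linear Gaussian models with these values of $R$ and $s_m$, no comparable pairs, no confounders and no measurement error. Restrict to those satisfying Assumptions 3 and 4 with $\eta=1/6$, $s=s_m$ and a large absolute constant $M$. Over this class, for an absolute constant $c>0$,*

$$\inf_{\hat\beta}\,\sup\ \mathbb E\min_\pm\|\hat\beta\pm\beta\|\ge c\min\Big\{1,\ \frac1{R^2}\sqrt{\frac{s_m\log p}N}\Big\}.$$

When feedback is known to be absent, the rate for the direction of $\beta$ is the sparse regression rate $R^{-1}\sqrt{s_m\log p/N}$. The statistical cost of reverse causation is therefore a factor $R^{-1}$ in error.

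## 6 Discussion

A partial order among genes can separate the causes of a phenotype from its consequences, although it contains no information about the phenotype itself. This requires several causal genes on separate branches of the scaffold. Theorem 1 also marks the limit. If some gene is comparable with every causal gene, linear Gaussian cohort data cannot determine whether that gene is causal.

The method attributes the negative rank-one term in (3) to $y$. Sampling on another trait, or feedback through a hidden mediator, could create such a term as well, and both are excluded by (1). We also retain a linear gene network and a correct scaffold. The high-dimensional guarantee needs balance, which is stronger than the triangle condition. Its sparsity requirement is stricter than that of Park and Li (2026), and we have not optimized the exponent $k$. Numerical performance remains to be studied.

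## Supplementary Materials

### S1 Proof of Proposition 1

Write $D^{-1/2}\varepsilon=\bar\nu\zeta+\varepsilon^\perp$, where $\zeta=\bar\nu^\top D^{-1/2}\varepsilon$ is the standardized version of $\tau^\top\varepsilon$. The vector $\varepsilon^\perp$ is orthogonal to $\zeta$, $u$ and $\mathcal F$. In case (L), this holds because $y$ is linear in $(\zeta,z,u,\varepsilon_y)$. In case (G), it holds because $\varepsilon^\perp$ is independent of $(\zeta,z,u,\varepsilon_y)$, which determines $y$.

Let $\hat\zeta$ be the projection of $\zeta$ on $\mathcal F+\operatorname{span}(u)$, and let $c$ be its coefficient on $u$. Since $m=(I-B)^{-\top}h+L_0u+T^{-\top}D^{-1/2}\varepsilon$, we have

$$\tilde m=T^{-\top}(D^{-1/2}\varepsilon-\bar\nu\hat\zeta),\qquad m-Lu-\tilde m\in\mathcal F^p.\tag{5}$$

Thus $\operatorname{Cov}(T^\top\tilde m)=I-\bar\nu\bar\nu^\top+(1-R^2)\bar\nu\bar\nu^\top$. Nonsingularity gives $R<1$, and (3) and (4) follow. Finally, $TD^{1/2}\tau=\beta$, and $v=D^{1/2}\tau/\sigma_y$ in case (L). ∎

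### S2 Proof of Theorem 1

Call $(T',\nu')$ a *representation* of $\Sigma$ if $T'\in\mathbb T$, $\|\nu'\|<1$ and $T'^\top\Sigma T'=I-\nu'\nu'^\top$. Two lemmas reduce the theorem to the study of representations.

**Lemma 1.** *Under Assumptions 1 and 2, a model in $\mathcal M$ with the same $\Omega$ as the true model has the same $\Sigma$.*

*Proof.* We adapt the argument of Anderson and Rubin (1956). By (4), the matrix

$$Q=\Sigma^{-1}-\Omega^{-1}=\Sigma^{-1}L\,(\Phi^{-1}+L^\top\Sigma^{-1}L)^{-1}L^\top\Sigma^{-1}$$

has rank at most $r$, as does its counterpart $Q'$ in the other model. We may assume $r\ge1$.

Call $k$ *clean* if it is terminal and $\beta_k=\beta'_k=0$. If $k$ is clean and $j\not\preceq k$, then (3) gives $(\Sigma^{-1})_{jk}=T_{jk}T_{kk}=0$, and likewise in the other model. Hence $Q_{jk}=Q'_{jk}$. Also, $\Sigma^{-1}L=(I-B)D^{-1}\Lambda^\top+\beta c_1^\top$ for some $c_1$, so its row at a clean gene $k$ is $\Lambda_k^\top/d_k$.

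Fix genes $i$ and $j$. Using Assumption 2 twice, choose disjoint sets $A_1$ and $A_2$ of $r$ clean genes, each with linearly independent loadings, such that $i\not\preceq k$ on $A_1$ and $j\not\preceq k$ on $A_2$. Distinct terminal genes are incomparable, so $Q_{A_2A_1}=Q'_{A_2A_1}$. This block is invertible by the choice of loadings. Both ranks are at most $r$, so

$$Q_{ij}=Q_{iA_1}Q_{A_2A_1}^{-1}Q_{A_2j}=Q'_{ij}.\qquad∎$$

For a linear Gaussian true model, rescale so that $\operatorname{Var}(y)=1$. Write $m=ay+L_1\tilde u+\tilde m$, where $y$, $\tilde u\sim N(0,I_r)$ and $\tilde m\sim N(0,\Sigma)$ are independent.

**Lemma 2.** *Let $(T',\nu')$ represent $\Sigma$, and put $q=(1-\|\nu'\|^2)^{1/2}$ and $w'=T'\nu'/q$. Suppose that $t\ne0$ and that a unit vector $(\rho,b)\in\mathbb R^{1+r}$ with $\rho\ne0$ satisfies*

$$\rho\,(1/t-a^\top w')+b^\top L_1^\top w'=q.\tag{6}$$

*Then some linear Gaussian model with $r$ confounders, network $T'$ and $\beta'=tw'$ gives the same law of $(m,y)$. Such $t,\rho,b$ always exist.*

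*Proof.* Put $\zeta'=\rho y-b^\top\tilde u$, and let $u'$ be an orthonormal basis of its orthogonal complement in $\operatorname{span}(y,\tilde u)$. Since $\rho\ne0$, the variables $(y,u')$ span the same space as $(y,\tilde u)$.

Let $\xi'=T'^{-\top}\nu'$. Then $\Sigma w'=q\xi'$ and $w'^\top\Sigma w'=1-q^2$. Define

$$m^0=\tilde m+\xi'\zeta',\qquad\chi=q\zeta'-w'^\top\tilde m .$$

These identities show that $m^0\sim N(0,(T'T'^\top)^{-1})$, $\chi\sim N(0,1)$ and $u'$ are independent.

Set $\varepsilon'=(I-B')^\top m^0\sim N(0,D')$. The gene equations hold because $m-m^0$ is linear in $(y,u')$. Next,

$$y/t-w'^\top m-\chi=(1/t-a^\top w')y-w'^\top L_1\tilde u-q\zeta'$$

is orthogonal to $\zeta'$ by (6), and so is linear in $u'$. This is the outcome equation with $\varepsilon'_y=t\chi$. The structural equations map $(m,y,u')$ linearly to the nondegenerate vector $(\varepsilon',\varepsilon_y',u')$. That map is therefore invertible, and Assumption 1 holds.

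For existence, take $b=0$ and $1/t=a^\top w'+\rho q$, choosing $\rho=\pm1$ to make this nonzero. ∎

The model in Lemma 2 has $\tau'_j=tT'_{jj}\nu'_j/q$, and $\beta'_k=\tau'_k$ at terminal genes. It therefore belongs to $\mathcal M$ whenever $\operatorname{supp}(\nu')$ has at most one gene outside $\mathcal C$. All representations constructed below have this property.

**Partial covariances.** Let $W$ be a set of mutually incomparable genes, and put $I=\bigcup_{j\in W}an(j)$. The set $I$ is closed under taking predecessors and is disjoint from $W$. Hence $(T^\top\tilde m)_I$ and $\tilde m_I$ span the same space. For $j\in W$, the variable $\tilde m_j$ differs from $\sqrt{d_j}\,(T^\top\tilde m)_j$ by an element of that space. Taking a Schur complement in $I-\nu\nu^\top$ gives

$$\Sigma_{ij|I}=d_i\mathbf 1\{i=j\}-\frac{\sqrt{d_id_j}\,\nu_i\nu_j}{1-\|\nu_I\|^2},\qquad i,j\in W.\tag{7}$$

This holds for every representation. In particular, $\Sigma$ determines $\operatorname{sign}(\nu_i\nu_j)\in\{-1,0,1\}$ whenever $i\parallel j$.

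**Part 1.** By Lemma 1, an equivalent model gives a representation $(T',\nu')$ of $\Sigma$. For a triangle $W=\{i,j,l\}$ in $\mathcal H[\mathcal C]$, equation (7) gives

$$d_i=\Sigma_{ii|I}-\Sigma_{ij|I}\Sigma_{il|I}/\Sigma_{jl|I}=d_i'.$$

Suppose that $i\in\mathcal C$, $d_i=d_i'$ and $j\parallel i$. Then (7) with $W=\{i,j\}$ gives

$$d_j=\Sigma_{jj|I}+\Sigma_{ij|I}^2/(d_i-\Sigma_{ii|I})=d_j',$$

where the denominator is positive. By the triangle condition, this step reaches every gene, so $D=D'$.

With $W=\{j\}$, equation (7) reads

$$\nu_j^2=(1-\|\nu_{an(j)}\|^2)(1-\Sigma_{jj|an(j)}/d_j).$$

Induction along the order gives $|\nu_j'|=|\nu_j|$ for all $j$. Since $\mathcal H[\mathcal C]$ is connected, the known signs of products give $\nu'=\pm\nu$. Thus $T^\top\Sigma T=T'^\top\Sigma T'$. Both $T$ and $T'$ are triangular in any linear extension of the order, so uniqueness of the Cholesky factor gives $T=T'$. Hence $R'=R$ and $w'=\pm w$.

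**Two operations on representations.** Let $W\supseteq\operatorname{supp}(\nu)$, and let $W_1,\dots,W_l$ be the components of $\mathcal H[W]$. By transitivity, a gene comparable with two incomparable genes lies above both or below both. We can therefore number the components so that all of $W_a$ precedes all of $W_b$ when $a<b$.

Regressing each block on the earlier blocks produces $G\in\mathbb T$ with

$$G^\top(I-\nu\nu^\top)G=\bigoplus_a(I-\mu_a\mu_a^\top)\oplus I_{W^c},\qquad\mu_a=\frac{\nu_{W_a}}{(1-\sum_{b<a}\|\nu_{W_b}\|^2)^{1/2}}.$$

The map $\nu_W\mapsto(\mu_a)_a$ is a bijection from the open unit ball to the product of open unit balls. It multiplies each block by a positive number. Each of the following changes therefore yields another representation of $\Sigma$:

- (a) Negate one $\mu_a$. The displayed matrix is unchanged.
- (b) If $W_a$ is a single gene, replace $\mu_a$ by any number in $(-1,1)$. The change is absorbed by a diagonal element of $\mathbb T$.

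**Part 3.** Suppose that $j\parallel i$ with $i\in\mathcal C^\circ$. By (7), $\nu_i'\ne0$ in every representation, and hence $\nu'_j\ne0$ exactly when $\nu_j\ne0$.

Suppose instead that $j$ has no neighbor in $\mathcal C^\circ$. Then $j\notin\mathcal C^\circ$. Operation (b) with $W=\mathcal C$ gives a representation with support $\mathcal C^\circ$. Applying (b) to this representation with $W=\mathcal C^\circ\cup\{j\}$ gives one with support $\mathcal C^\circ\cup\{j\}$. Lemma 2 realizes both.

**Part 2.** If some gene outside $\mathcal C$ has no neighbor in $\mathcal C$, or if $|\mathcal C|=1$, operation (b) changes the support of $\tau$. If $\mathcal H[\mathcal C]$ is disconnected, operation (a) changes some but not all of its nonzero signs.

In the remaining case, $\mathcal H[\mathcal C]$ has an edge but no triangle. By the theorem of Dilworth (1950), a finite order with no three mutually incomparable elements is a union of two chains. Partition $\mathcal C$ in this way; both chains are nonempty. Set $\varsigma_j=1$ on one chain, $\varsigma_j=-1$ on the other, and $\varsigma_j=0$ elsewhere.

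For $v$ supported on $\mathcal C$, put $x_j=\varsigma_jv_j$. The matrix $xv^\top+vx^\top$ vanishes at incomparable pairs. There is thus a unique $X$, supported on $\{(i,j):i\preceq j\}$, with $X+X^\top=-(xv^\top+vx^\top)$. Starting from the true values, solve the polynomial differential equation

$$\dot T=TX,\qquad\dot v=x-Xv$$

for a short time. It preserves $\mathbb T$ and the support of $v$, and

$$\frac{d}{dt}\,T(I+vv^\top)T^\top=T(X+X^\top+xv^\top+vx^\top)T^\top=0 .$$

The solution is therefore a curve of representations. For $j\in\mathcal C$,

$$\frac d{dt}\log|T_{jj}v_j|=\varsigma_j+\sum_{l\succ j}(\varsigma_j+\varsigma_l)v_l^2,$$

which has the sign of $\varsigma_j$. The direction of $\tau\propto(T_{jj}v_j)_j$ thus changes along the curve. In every case, Lemma 2 supplies the required model. ∎

### S3 Proof of Theorem 2

By the proof of Theorem 1(1), an equivalent linear Gaussian model has $\beta'/\sigma_y'=\pm w$. Hence $\beta'=tw$ with $|t|=\sigma'_y$, and $\psi(t)=\operatorname{Var}(\beta_u'^\top u')\ge0$, with equality if $r=0$.

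Conversely, apply Lemma 2 to the true representation. We have

$$\psi(t)/t^2=(1/t-a^\top w)^2+\|L_1^\top w\|^2-q^2 .$$

If $r=0$ and $\psi(t)=0$, then (6) holds for one of $\rho=\pm1$. If $r\ge1$ and $\psi(t)>0$, the hyperplane (6) meets the open unit ball, so it is affinely spanned by its intersection with the unit sphere. It misses the origin and hence differs from $\{\rho=0\}$. Some point of that intersection therefore has $\rho\ne0$. ∎

### S4 Proof of Theorem 3

For every $x\in\mathbb R^p$,

$$\big\|[x\bar\nu^\top\pm\bar\nu x^\top]_\parallel\big\|_F^2\ge4\eta\|x\|^2\pm2(x^\top\bar\nu)^2.\tag{8}$$

Indeed, the full matrix has squared norm $2\|x\|^2\pm2(x^\top\bar\nu)^2$. By Assumption 3, the omitted entries contribute at most $4\sum_ix_i^2(1/2-\eta)$. Put $P=I-\bar\nu\bar\nu^\top$.

**Lemma 3.** *There is a symmetric matrix $Y$ with $Y=I+[Y]_\parallel$, $Y\bar\nu=0$ and $Y\ge2\eta^2P$.*

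*Proof.* Let $\pi_i'=\pi_i(1-\eta\sum_{j\parallel i}\pi_j)$. The total $\pi'$-mass is less than one. Every neighborhood in $\mathcal H$ has $\pi'$-mass at least $(1-\eta)(1/2+\eta)\ge1/2$.

It follows that every nonempty set has mass at most that of its neighborhood. This is immediate for a set of mass at most $1/2$. A heavier set meets every neighborhood, so every gene is adjacent to it.

The weighted form of Hall's theorem now gives a nonnegative matrix $\mu'$, supported on incomparable pairs, with row and column sums $\pi'$. Averaging with its transpose makes it symmetric. Then $\mu=\mu'+\eta[\pi\pi^\top]_\parallel$ has row sums $\pi$.

Set $Y_{ii}=1$, set $Y_{ij}=-\mu_{ij}/(\bar\nu_i\bar\nu_j)$ for distinct $i,j\in\mathcal C$, and set all other entries to zero. Then

$$x^\top Yx=\sum_{i\notin\mathcal C}x_i^2+\frac12\sum_{i,j\in\mathcal C}\mu_{ij}\Big(\frac{x_i}{\bar\nu_i}-\frac{x_j}{\bar\nu_j}\Big)^2\ge\frac\eta2\big\|[x\bar\nu^\top-\bar\nu x^\top]_\parallel\big\|_F^2 .$$

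The equality gives $Y\bar\nu=0$. The inequality and (8), applied to $x\perp\bar\nu$, give the lower bound. ∎

Write $\epsilon=\|F\|$. The constraint in $\operatorname{MV}(\Psi)$ is equivalent to $HH^\top\le\Psi^{-1}$, and a solution exists by compactness. Write it as $\hat H=T_0(I+X)$, so that $I+X\in\mathbb T$. Feasibility means that

$$Z:=vv^\top+F-X-X^\top\ge XX^\top\ge0 .$$

Multiplying the columns of $T_0$ indexed by $S$ by $\sqrt{1-\epsilon}$ gives a feasible point. Optimality of $\hat H$ therefore implies

$$2\operatorname{tr}X\ge2\sum_j\log(1+X_{jj})\ge|S|\log(1-\epsilon)\ge-2|S|\epsilon .$$

Since $[X]_\parallel=0$, Lemma 3 yields

$$2\eta^2\operatorname{tr}(PZP)\le\operatorname{tr}(YZ)=\operatorname{tr}(YF)-2\operatorname{tr}X\le3|S|\epsilon .$$

Hence $\kappa:=\|F\|_F+\|PZP\|_F\le(1+1.5\eta^{-2})|S|\epsilon$.

For some vector $x$, we can write $F-X-X^\top=PZP+x\bar\nu^\top+\bar\nu x^\top$. Restricting this identity to incomparable pairs and using (8) gives $2\sqrt\eta\,\|x\|\le\kappa$. Since $X$ is triangular,

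$$\|X\|_F\le\|X+X^\top\|_F\le\kappa+2\|x\|\le3\eta^{-5/2}|S|\epsilon .$$

Taking $T_0=T$ and $F=0$ proves exact recovery. ∎

### S5 Proofs of Theorem 4 and Corollary 1

Put $\iota=p^{-1/2}\mathbf 1\{r>0\}$. We write $O^*(a)$ for a quantity bounded by $Cs^{k'}a$, where $k'$ is an absolute constant not depending on $k$. Only finitely many such bounds occur, and we take $k$ larger than all their exponents. The constants $C_1,C_2,C_3$ are chosen large in that order, and then $c$ is chosen small. Note that $|\mathcal C|\le s$ and that the eigenvalues of $\Sigma$ are bounded above and away from zero.

We use the standard deterministic bound for the Dantzig selector. Suppose that $\Psi\ge c_0I$, $\|b\|_0\le t$, $8t\|\hat\Psi-\Psi\|_{\max}\le c_0$ and $\|\hat\gamma-\hat\Psi b\|_\infty\le\lambda$. Then the error $e=\operatorname{DS}(\hat\Psi,\hat\gamma,\lambda)-b$ satisfies

$$\|e\|\le8\sqrt t\,\lambda/c_0,\qquad\|e\|_1\le16t\lambda/c_0 .\tag{9}$$

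Indeed, minimality gives $\|e\|_1\le2\sqrt t\|e\|$, and so $c_0\|e\|^2/2\le e^\top\hat\Psi e\le2\lambda\|e\|_1$.

**Step 1: the covariance estimate.** By (5), for some matrix $\Pi$ we have $x^{(a)}=\Pi\phi+Lu^{(a)}+n^{(a)}$, where

$$u^{(a)}=u+\omega^{(a)},\qquad n^{(a)}=\tilde m+\delta_*^{(a)},\qquad\delta_*^{(a)}=\delta^{(a)}+(L_0-L)\omega^{(a)}.$$

Assumption 4(2) bounds the coefficients of $\hat\zeta$. Hence $\|L-L_0\|\le C$, and $\hat\zeta$, $\tilde m$ and $n^{(a)}$ have bounded sub-Gaussian norms. Also, $\mathbb ES_{nn}=\Sigma$, $\mathbb ES_{n\phi}=0$ and $\mathbb ES_{nu}=0$.

Let $E=S_{nn}-\Sigma$ on the second fold. For each deterministic matrix $A$, with probability at least $1-2p^{-4}$,

$$|\operatorname{tr}(AE)|\le C\|A\|_F\sqrt{\log p/N}.\tag{10}$$

To prove this, decompose

$$n^{(1)\top}An^{(2)}=\tilde m^\top A\tilde m+\delta_*^{(1)\top}A\tilde m+n^{(1)\top}A\delta_*^{(2)}.$$

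By (5), the first term is a quadratic form in the independent coordinates of $\varepsilon$, plus products of two sub-Gaussian scalars. After centering, it has sub-exponential norm at most $C\|A\|_F$, by the Hanson–Wright inequality (Rudelson and Vershynin, 2013). The third term is conditionally sub-Gaussian with norm at most $C\|A^\top n^{(1)}\|$, and $\|A^\top n^{(1)}\|$ has sub-Gaussian norm at most $C\|A\|_F$. Its sub-exponential norm is therefore also at most $C\|A\|_F$, and the same argument covers the second term. Bernstein's inequality gives (10). We will apply it to $O(p^2)$ deterministic matrices.

On the first fold, $S_{xx\cdot\phi}$ is unchanged when $\Pi\phi$ is subtracted from $x$. Bernstein's inequality then gives $\|S_{xx\cdot\phi}-\Omega\|_{\max}\le C\Delta$, so

$$\|S_{xx\cdot\phi}-L\Phi L^\top\|\le C(1+p\Delta).$$

The nonzero eigenvalues of $L\Phi L^\top$ are of order $p$. By the Davis–Kahan theorem, $W=V(L^\top V)^{-1}$ exists and $\|W\|\le C\iota$. (If $r=0$, all terms involving $W$ are absent.)

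Condition on the first fold. The Schur complement $S_{xx\cdot g}$ is unchanged by invertible linear maps of $g$ and by subtracting linear functions of $g$ from $x$. We may therefore replace $g$ and $x$ by

$$\check g^{(a)}=(\phi,\ u^{(a)}+W^\top n^{(a)}),\qquad\check x^{(a)}=n^{(a)}-LW^\top n^{(a)}.$$

Each coordinate of $W^\top n^{(a)}$ and $LW^\top n^{(a)}$ has sub-Gaussian norm at most $C\iota$. By Bernstein's inequality, entrywise,

$$S_{\check x\check x}=S_{nn}+O(\iota),\qquad S_{\check x\check g}=O(\Delta),\qquad S_{\check g\check g}^{-1}=O(1).$$

With probability at least $1-C/p$, it follows that

$$\|\hat\Sigma-\Sigma-E\|_{\max}\le C(\Delta^2+\iota).\tag{11}$$

For each deterministic vector $a$ used below with $\|a\|\le C$ and $\|a\|_0\le s+1$, including every $e_j$, equations (10) and (11) give

$$\|(\hat\Sigma-\Sigma)a\|_\infty\le C\Delta.\tag{12}$$

**Step 2: screening.** Let $U_j^\top\tilde m$ be the standardized residual of $\tilde m_j$ on $\tilde m_{an(j)}$, and put $\Gamma=U^\top\Sigma U$. As in the derivation of (7), $U=TG$, where

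$$G_j=\Big(1-\frac{\nu_j^2}{1-\|\nu_{an(j)}\|^2}\Big)^{-1/2}\Big(e_j+\frac{\nu_j\,\nu_{an(j)}}{1-\|\nu_{an(j)}\|^2}\Big)$$

and $\nu_{an(j)}$ is padded with zeros. Thus $G\in\mathbb T$ and $\Gamma=G^\top(I-\nu\nu^\top)G$. Both $G-I$ and $\Gamma-I$ are supported on $\mathcal C\times\mathcal C$.

Since $\operatorname{tr}\Gamma=p$ and $\det\Gamma\ge1-R^2\ge1/M$, the eigenvalues $\gamma_i$ of $\Gamma$ satisfy $\sum_i(\gamma_i-1-\log\gamma_i)\le\log M$. Hence $\Gamma$, $G$ and their inverses have bounded spectral norms.

If $j\notin\mathcal C$, then $U_j=T_j$. If $j\in\mathcal C$, then $U_j$ is supported on the ancestors of $y$. Each regression in Step 2 of the algorithm is therefore $s$-sparse. By (9) and (12), its error is at most $C\sqrt s\Delta$ in Euclidean norm and $Cs\Delta$ in $\ell_1$ norm. Consequently,

$$\|\hat U-U\|_1=O^*(\Delta),\qquad\|\hat U^\top\hat\Sigma\hat U-\Gamma\|_{\max}\le Cs\Delta .$$

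For large $C_2$, we get $\hat S\subseteq\mathcal C$ and $\|\hat\Gamma-\Gamma\|=O^*(\Delta)$.

**Step 3: the pilot estimates.** The matrix $\hat H$ solves the full program $\operatorname{MV}(\hat\Gamma)$. Indeed, $HH^\top\le\hat\Gamma^{-1}$ implies that $H_{\hat S\hat S}H_{\hat S\hat S}^\top\le(\hat\Gamma_{\hat S\hat S})^{-1}$ and that $H_{jj}\le1$ for $j\notin\hat S$.

Apply Theorem 3 with $T_0=G^{-1}$, $S=\mathcal C$ and $F=G(\hat\Gamma^{-1}-\Gamma^{-1})G^\top$. It gives $\|G\hat H-I\|_F=O^*(\Delta)$, and $G\hat H-I$ is supported on $\mathcal C\times\mathcal C$.

By Assumption 4, $\|T\|_1$ and $\|T^{-1}\|_1$ are at most $M\sqrt{s+1}$. Writing $\tilde T=T(I+X)$, we obtain

$$[X]_\parallel=0,\qquad\|X\|_1=O^*(\Delta),\qquad\|\tilde T^{-1}-T^{-1}\|_1=O^*(\Delta).$$

The matrix $I-\hat H^\top\hat\Gamma\hat H$ is supported on $\mathcal C\times\mathcal C$ and lies within $O^*(\Delta)$ of $\nu\nu^\top$. Hence $\tilde\nu$ is supported on $\mathcal C$ and $\|\tilde\nu\tilde\nu^\top-\nu\nu^\top\|=O^*(\Delta)$. Replacing $\nu$ by $-\nu$ if necessary,

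$$\|\tilde\nu-\nu\|=O^*(\Delta/R),\qquad R/2\le\|\tilde\nu\|\le2R .$$

**Step 4: the correction.** We have $J(a)x=[xa^\top+ax^\top]_\parallel a$, so (8) gives $J(\nu)\ge2\eta R^2I$. Also, $\|J(\tilde\nu)-J(\nu)\|=O^*(\Delta)$. Both matrices are diagonal outside a $\mathcal C\times\mathcal C$ block, and therefore

$$\|J(\tilde\nu)^{-1}\|_\infty=O^*(R^{-2}),\qquad\|J(\tilde\nu)^{-1}-J(\nu)^{-1}\|_\infty=O^*(\Delta/R^4).\tag{13}$$

Put $\xi=T^{-\top}\nu$, $\nu^*=\tilde T^\top\xi=(I+X)^\top\nu$ and $x=\nu^*-\tilde\nu$. Then $\|x\|_\infty=O^*(\Delta/R)$. By (3),

$$[\tilde T^\top\Sigma\tilde T]_\parallel=[X^\top X-\nu^*\nu^{*\top}]_\parallel .$$

Substituting this into the definition of $\hat\xi$ gives the exact identity

$$\hat\xi-\xi=\tilde T^{-\top}J(\tilde\nu)^{-1}[K]_\parallel\tilde\nu,\qquad K=xx^\top-X^\top X-\tilde T^\top(\hat\Sigma-\Sigma)\tilde T .$$

Let $\varrho=\Delta^2/R^2+\iota$. By (10) and (11), $\|K+T^\top ET\|_{\max}=O^*(\varrho)$ and $\|T^\top ET\|_{\max}\le C\Delta$. In maximum norm, we thus have

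$$[K]_\parallel\tilde\nu=-[T^\top ET]_\parallel\nu+O^*(\varrho R),$$

and the leading term is $O^*(\Delta R)$. Together with (13), this gives

$$\big\|\hat\xi-\xi+T^{-\top}J(\nu)^{-1}[T^\top ET]_\parallel\nu\big\|_\infty=O^*(\varrho/R).$$

Take $a=e_j$ or $a=T_j$, and put $b=J(\nu)^{-1}T^{-1}a$. The inner product of $a$ with the linear term is $\operatorname{tr}(AE)$, where $A=T[b\nu^\top]_\parallel T^\top$ is deterministic and $\|A\|_F\le C/R$. We apply (10) and use $s^k\varrho\le2\Delta$ to obtain

$$\|\hat\xi-\xi\|_\infty\le C\Delta/R,\qquad\max_j|T_j^\top(\hat\xi-\xi)|\le C\Delta/R.\tag{14}$$

**Step 5: the regressions.** The vector $b^*=\Sigma^{-1}\xi=T\nu/(1-R^2)$ is proportional to $\beta$ and has norm of order $R$. By (12) and (14), $\|\hat\xi-\hat\Sigma b^*\|_\infty\le C\Delta/R$. For large $C_3$, the bound (9) shows that $b^*$ is estimated within $C\sqrt{s_m}\Delta/R$. Normalizing proves the bound for $\hat\beta$, and also gives $\|\hat\beta-\beta\|_1\le Cs_m\Delta/R^2$ for the appropriate sign.

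Let $\Sigma_0=\Sigma+\xi\xi^\top=(TT^\top)^{-1}$ and $\hat\Sigma_0=\hat\Sigma+\hat\xi\hat\xi^\top$. The vector $\Sigma_0T_j=T^{-\top}e_j$ vanishes on $an(j)$, and $e_j-B_j=\sqrt{d_j}\,T_j$. Since $\|\xi\|\le CR$, equations (12) and (14) give

$$\|\hat\Sigma_0-\Sigma_0\|_{\max}\le C\Delta,\qquad\|(\hat\Sigma_0-\Sigma_0)T_j\|_\infty\le C\Delta .$$

Now (9) proves the bound for $\hat B_j$, and also gives $\|\hat B-B\|_1\le Cs\Delta$. This proves Theorem 4.

For Corollary 1, use the identity

$$\hat\tau-\tau=(I-\hat B)^{-1}\{\hat\beta-\beta+(\hat B-B)\tau\}.$$

Here $\|\tau\|_1\le C\sqrt s$, and a Neumann series gives $\|(I-\hat B)^{-1}\|_1\le C\sqrt s$. The bound for a path follows by telescoping its product of $l$ bounded factors. ∎

### S6 Proof of Theorem 5

We combine Example 1 with a packing of the kind used for sparse principal components (Vu and Lei, 2012). Put $t=s_m-3$. The Varshamov–Gilbert bound gives a set of vectors $\omega\in\{0,1\}^{p-3}$ of weight $t$, with pairwise Hamming distances at least $t/2$ and log-cardinality at least $c_1t\log p$.

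For $0<\epsilon^2\le1/3$, define

$$\bar\nu_\omega=\Big(\sqrt{(1-\epsilon^2)/3}\,(1,1,1),\ \epsilon\,\omega/\sqrt t\Big).$$

Every share $\pi_j$ is at most $1/3$. Example 1 with $\nu=R\bar\nu_\omega$ therefore belongs to the stated class, and its $\beta$ has direction $\bar\nu_\omega$. Distinct directions have positive inner product and squared distance in $[\epsilon^2/2,\,2\epsilon^2]$.

In each model, $y\sim N(0,1)$ is independent of $m\sim N(0,I-R^2\bar\nu_\omega\bar\nu_\omega^\top)$. The Kullback–Leibler divergence per subject between two of the models is

$$\frac{R^4\{1-(\bar\nu_\omega^\top\bar\nu_{\omega'})^2\}}{2(1-R^2)}\le2R^4\epsilon^2 .$$

Choose $\epsilon^2=c_2\min\{1,\,t\log p/(NR^4)\}$ with $c_2$ small. By Fano's inequality, every estimator has error at least $\epsilon/\sqrt8$, with probability at least $1/2$, in one of these models. Since $t\ge s_m/4$, the theorem follows. ∎
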